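# Basin certificates for unstable input saturated systems: an input-design limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many noisy samples are needed to certify a basin of attraction for an input-saturated linear plant, when the experiment starts at rest and must leave the state recoverable. Let $\alpha^*$ be the value of the basin program of Porcari et al. (2023) for the true model. For controllable plants with all eigenvalues outside the unit circle, we prove that $\alpha^*$ equals the value of an E-optimal input design problem. With Gaussian sensor noise of variance $\sigma^2$, certifying a level $\alpha\le\alpha^*/4$ with error probability $\delta\to0$ then takes $\sigma^2\log(1/\delta)/\alpha^*$ samples, up to an absolute constant, for every such plant. The lower bound covers all adaptive methods. The upper bound uses an input tailored to the plant and a test valid for all plants. Given a bound on the norm of the state matrix, a closed-form design also finds a nearly optimal gain from $O(\sigma^2)$ samples as $\sigma\to\infty$. With predetermined inputs, the program based on a repeated-experiment instrument needs order $\sigma^4$.

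## 1. Introduction

Saturation limits both the states that a controller can recover and the information that an experiment can collect. Building on Breschi et al. (2023), Porcari et al. (2023) maximize an ellipsoidal estimate of the basin of attraction directly from data. They use a repeated experiment as an instrument, and their guarantees hold as the number $T$ of samples tends to infinity. Seuret and Tarbouriech (2023) give sufficient conditions for finite data under bounded process noise. These works do not say how much data is necessary.

We show that the basin program itself answers this question. For plants with all eigenvalues outside the unit circle, its value $\alpha^*$ is the best state excitation achievable in steady state with unit input power. This identity gives a lower bound for every method, and a test that matches it at high confidence. It also shows that saturation forces the repeated-experiment instrument to be weak whenever $\sigma^2\gg\alpha^*$.

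The closest results are those of Peregudin and Dinh (2026a,b), for adversarial errors and an unsaturated closed loop. They find exact noise limits for scalar plants, and two-sided multivariable bounds with constants depending on dimension and spectrum. We adopt their benchmark, in which the input may use knowledge of the plant but the certificate may not. Zeng et al. (2023) give statistical lower bounds for particular hard families. Jedra and Proutiere (2019) and Wagenmaker and Jamieson (2020) relate identification rates under process noise to state covariances. Our bounds concern the saturated closed loop and hold plant by plant. At high confidence, their ratio depends on neither dimension, spectrum nor conditioning.

Section 2 states the problem and Section 3 proves the identity. Section 4 gives the sample bounds, which Section 5 illustrates. Section 6 treats the repeated-experiment instrument.

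**Notation.** We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean and spectral norms, $M_j$ for the $j$-th row of $M$, $M^\dagger$ for its pseudo-inverse, and $s_{\min}(M)=\lambda_{\min}(MM^\top)^{1/2}$. For a $k\times l$ standard Gaussian matrix $N$ with $k\le l$, each of the inequalities
$$\|N\|\le\sqrt l+\sqrt k+s,\qquad s_{\min}(N)\ge\sqrt l-\sqrt k-s \tag{1}$$
fails with probability at most $e^{-s^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

## 2. Setting and certification objectives

Consider the plant
$$x^+=Ax+Bv,\qquad v=\operatorname{sat}(u)\in[-1,1]^m,\qquad x\in\mathbb R^n .$$
An experiment starts at $x(0)=0$. For $t=0,\dots,T$ it gives two readings, $y(t)=x(t)+e(t)$ and $\tilde y(t)=x(t)+\tilde e(t)$. All noise vectors are independent and $\mathcal N(0,\sigma^2I)$, with $\sigma$ known. The input may be randomized and may depend on the readings so far. For a predetermined input, this is the two-run dataset of Porcari et al. (2023) with zero disturbance.

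**Standing assumption.** The true pair $(A,B)$ is controllable. The matrix $A$ has no eigenvalue on the unit circle and at least one outside it.

The plant is *antistable* if all eigenvalues are outside. A state is *recoverable* if some input in $[-1,1]^m$ keeps the trajectory from it bounded. A pair $(K,Q)$ is a *certificate* if
$$Q\succ0,\qquad (A+BK)Q(A+BK)^\top\prec Q,\qquad K_jQK_j^\top\le1\quad\forall j. \tag{2}$$
The ellipsoid $\{x:x^\top Q^{-1}x\le1\}$ then lies in the basin of $u=Kx$, and it contains the ball of radius $\lambda_{\min}(Q)^{1/2}$. Let $\alpha^*=\alpha^*(A,B)$ be the supremum of $\lambda_{\min}(Q)$ over certificates, or zero if there are none.

This is the oracle value of Porcari et al. (2023) at rate $\eta=1$, by a known argument (cf. Iwasaki and Fu, 2002). Their LMIs state that $H_jQH_j^\top<1$ and that, for some diagonal $\Lambda\succ0$ and all $(x,q)\ne0$,
$$|Q^{-1/2}((A+BK)x-Bq)|^2-|Q^{-1/2}x|^2+2q^\top\Lambda((K+H)x-q)<0 .$$
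Setting $q=(K+H)x$ shows that $(-H,Q)$ satisfies (2). Conversely, given (2), take $H=-K$, shrink $Q$ slightly, and let $\Lambda$ be a large multiple of $I$.

**Definition.** An *$(\alpha,\delta)$-test* is an input policy together with a decision rule that accepts with probability at most $\delta$ on every pair $(A',B')$ with $\alpha^*(A',B')<\alpha$. It *succeeds* on $(A,B)$ if, with probability at least $1-\delta$, it accepts and $x(T)$ is recoverable.

Our goal is to find the least length $T^*(\alpha,\delta)$ of a successful test. Lower bounds on $T^*$ apply to controller design too. Indeed, a design that returns an invalid certificate with probability at most $\delta$ on each plant becomes a test by accepting when $\lambda_{\min}(Q)\ge\alpha$.

## 3. Covariance description of the basin program

Let $\Sigma\succeq0$ range over second-moment matrices of $(v,x)$ with $(\Sigma_{vv})_{jj}\le1$ for all $j$. Put $\Sigma_+=[B\ A]\,\Sigma\,[B\ A]^\top$ and define
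$$\mathcal Q=\{\Sigma_{xx}:\Sigma_+\preceq\Sigma_{xx}\},\qquad \mathcal Q_0=\{\Sigma_{xx}:\Sigma_+=\Sigma_{xx}\},\qquad \beta^*=\sup_{Q\in\mathcal Q_0}\lambda_{\min}(Q).$$
Both sets are convex. The set $\mathcal Q_0$ describes stationary state covariances with at most unit power per input (cf. Georgiou, 2002). Thus $\beta^*$ is the value of an E-optimal input design problem.

We factor $\Sigma=\left[\begin{smallmatrix}U\\M\end{smallmatrix}\right]\left[\begin{smallmatrix}U\\M\end{smallmatrix}\right]^\top$, write $M_+=AM+BU$, and call $(M,U)$ *admissible* when all $|U_j|\le1$. The factor can always be given $p=n+m$ columns. If $\Sigma_+=\Sigma_{xx}$, then $M_+=MO$ for an orthogonal matrix $O$, as in Rantzer (1996).

Each bounded input on $\mathbb Z$ has a unique bounded response $x(t)=\sum_kG_kv(t-k)$, where $G_k$ decays exponentially in $|k|$. For an antistable plant, every forward-bounded trajectory satisfies
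$$x(t)=-\sum_{j\ge0}A^{-j-1}Bv(t+j). \tag{3}$$
If $M_+=MO$, then $MO^t$ is the bounded response to $UO^t$, so
$$M=\sum_kG_kUO^{-k}. \tag{4}$$
In particular, the matrices $\Sigma$ defining $\mathcal Q_0$ form a compact set, and $\beta^*$ is attained.

The first lemma uses the gain formula of De Persis and Tesi (2020).

**Lemma 1 (Certificates from moments).** *For any plant, if $(M,U)$ is admissible and $M_+M_+^\top\prec MM^\top$, then $(UM^\dagger,MM^\top)$ is a certificate. For a controllable plant, $\alpha^*=\sup_{Q\in\mathcal Q}\lambda_{\min}(Q)$.*

*Proof.* With $K=UM^\dagger$ and the orthogonal projector $\Pi=M^\dagger M$, we have $(A+BK)M=M_+\Pi$ and $KM=U\Pi$. This gives (2).

Conversely, a certificate gives the admissible pair $(Q^{1/2},KQ^{1/2})$, for which $\Sigma_+\prec\Sigma_{xx}$. A controllable plant has a certificate. Mixing its $\Sigma$, with small weight, into any $\Sigma$ with $\Sigma_+\preceq\Sigma_{xx}$ makes the inequality strict. Hence the two suprema agree. ∎

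To realize a covariance with saturated inputs we use Gaussian sign rounding (Nesterov, 1998), which Manchester (2010) brought to input design. Let $\omega(t)$, $t\in\mathbb Z$, be independent $\mathcal N(0,I_p)$ vectors, and let $O$ be orthogonal. For summable sequences $g,h$ with $\|g\|_2=1$, set
$$\psi_h(t)=\sum_kh(k)O^k\omega(t-k),\quad v_j(t)=|U_j|\operatorname{sign}(U_j\psi_g(t)),\quad c_h(k)=\sum_lg(l+k)h(l).$$

**Lemma 2 (Signal generator).** *Let all $|U_j|\le1$. For almost every $\omega$, the input can be changed at finitely many times $t\ge0$ so that it stays in $[-1,1]^m$ and its trajectory from rest is bounded. For each fixed $h$, almost surely, $\psi_h(t)=o(\sqrt t)$ and the long-run time averages are*
$$\overline{\psi_h\psi_h^\top}=\|h\|_2^2I,\qquad \overline{v\psi_h^\top}=\sqrt{2/\pi}\,c_h(0)U,$$
$$\overline{x(t+i)\psi_h(t)^\top}=\sqrt{2/\pi}\sum_kc_h(i-k)G_kUO^{i-k},\qquad i=0,1. \tag{5}$$

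*Proof.* We have $\mathbb E[\psi_g(t+k)\psi_h(t)^\top]=c_h(k)O^k$. For centered jointly Gaussian $\xi,\xi'$ with $\mathbb E\xi^2=1$, conditioning on $\xi$ gives $\mathbb E[\operatorname{sign}(\xi)\xi']=\sqrt{2/\pi}\,\mathbb E[\xi\xi']$. Therefore
$$\mathbb E[v(t+k)\psi_h(t)^\top]=\sqrt{2/\pi}\,c_h(k)UO^k .$$
The ergodic theorem gives the averages for the bounded response on $\mathbb Z$. The first average implies $\psi_h(t)=o(\sqrt t)$.

Now set $v(t)=0$ for $t<t_0$. The new bounded response approaches the old one exponentially as $t\to\infty$, so the averages are unchanged. Its value at time $n$ tends to zero as $t_0\to\infty$. For large $t_0$, controllability lets us reach that value from rest with $v(0),\dots,v(n-1)\in[-1,1]^m$. ∎

We always fix such an $\omega$ before the experiment, so these signals are deterministic.

For a continuous function $h$ on $[0,\pi]$, let $h_L(k)=\sqrt{\pi/L}\,h(\pi k/L)$ for $1\le k\le L$, and zero otherwise. Take $g=(\sin+\cos)/\sqrt\pi$, so that $\|g_L\|_2=1$, and generate the input with $g_L$. For each $k$, the uniformly bounded numbers $c_{h_L}(k)$ tend to $\langle g,h\rangle=\int_0^\pi gh$. If $M_+=MO$, then (4), (5) and dominated convergence give
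$$\overline{x\psi_{h_L}^\top}\to\sqrt{2/\pi}\,\langle g,h\rangle M,\qquad \overline{v\psi_{h_L}^\top}\to\sqrt{2/\pi}\,\langle g,h\rangle U\qquad(L\to\infty). \tag{6}$$
We can now relate basins to excitation.

**Theorem 1 (Basin and excitation).**

1. *We have $0<\beta^*\le\alpha^*<\infty$. If the plant is antistable, then $\beta^*=\alpha^*$.*
2. *There is $\tau=\tau(A,B)$ with the following property. For every trajectory from rest with $x(T)$ recoverable, some $Q\in\mathcal Q_0$ satisfies $\sum_{t=0}^Tx(t)x(t)^\top\preceq(T+\tau)Q$.*
3. *Over bounded trajectories from rest,*
$$\frac2\pi\beta^*\le\sup\ \liminf_{T\to\infty}\lambda_{\min}\Big(\frac1T\sum_{t<T}x(t)x(t)^\top\Big)\le\beta^* .$$
*No constant larger than $2/\pi$ is valid for all antistable plants.*

*Proof.* (1) Controllability gives a finite trajectory from $0$ to $0$ whose states span $\mathbb R^n$. After scaling, its states and inputs form the columns of an admissible pair with $M_+M_+^\top=MM^\top\succ0$. So $\beta^*>0$, and Lemma 1 gives $\beta^*\le\alpha^*$.

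Let $\ell A=\lambda\ell$ for a complex row $\ell\neq0$ and $|\lambda|>1$. Every recoverable state satisfies
$$|\ell x|\le\|\ell B\|_1/(|\lambda|-1). \tag{7}$$
Certified ellipsoids consist of recoverable states, so $\alpha^*<\infty$.

Suppose the plant is antistable and $D=\Sigma_{xx}-\Sigma_+\succeq0$. Add $\Gamma=\sum_{k\ge1}A^{-k}D(A^{-k})^\top\succeq0$ to the block $\Sigma_{xx}$. Then $\Sigma_+$ increases by $A\Gamma A^\top=\Gamma+D$, so equality holds for the new matrix. Thus every element of $\mathcal Q$ is dominated by one of $\mathcal Q_0$, and $\alpha^*=\beta^*$.

(2) The recoverable states reachable from rest form a bounded set. Their stable components are bounded because the input is, and (3) applies to their antistable components. Choose $\tau$ so that each can be steered to zero in finite time, ignoring saturation, with input energy at most $\tau$.

Append this maneuver to the trajectory. Divide all states and inputs by $\sqrt{T+\tau}$ and use them as the columns of $(M,U)$. The pair is admissible. Since both endpoints are zero, $M_+M_+^\top=MM^\top$.

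(3) The upper bound follows from part 2. For the lower bound, apply (6) to an optimal pair with $h=g$, and use
$$\textstyle\sum xx^\top\succeq(\sum x\psi^\top)(\sum\psi\psi^\top)^{-1}(\sum\psi x^\top).$$

For sharpness we use the classical example for the little Grothendieck inequality. Let $A=2I$, and let $B$ have unit columns $b_1,\dots,b_m$. The pair $U=B^\top$, $M=-BB^\top$ has $M_+=M$, so $\beta^*\ge\lambda_{\min}(BB^\top)^2$. By (3), recoverable states have norm at most $R=\max_{|w|=1}\sum_j|w^\top b_j|$. The supremum in part 3 is therefore at most $R^2/n$.

Let the columns equidistribute on the sphere as $m\to\infty$. Then $BB^\top/m\to I/n$ and $R/m\to k_n$, the mean absolute coordinate on the sphere. The ratio of the supremum to $\beta^*$ is asymptotically at most $nk_n^2$, which tends to $2/\pi$ as $n\to\infty$. ∎

For antistable plants, both $\tau$ and the cost of a strict contraction rate can be made explicit.

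**Lemma 3.** *Suppose all eigenvalues $\lambda_i$ of $A$ satisfy $|\lambda_i|\ge\rho>1$, and put $\gamma=(\rho-1)/(\rho+1)$.*

1. *One may take $\tau=12mn/\gamma$.*
2. *For each $\eta\in(0,1)$ there is an admissible pair with $p$ columns such that $M_+=\eta MO$, with $O$ orthogonal, and $s_{\min}(M)\ge\eta^{n/\gamma}\sqrt{\alpha^*}$.*

*Proof.* We use a Bernstein–Walsh argument. For $0<r_1<r_2<\rho$, let
$$G(z)=(zI-A)^{-1}B,\qquad b(z)=\prod_{i=1}^n\frac{r_1(z-\lambda_i)}{\bar\lambda_iz-r_1^2}.$$
The product $bG$ is analytic on $|z|\ge r_1$, including infinity. The identity
$$|\bar\lambda z-r_1^2|^2-r_1^2|z-\lambda|^2=(|z|^2-r_1^2)(|\lambda|^2-r_1^2)$$
shows that $|b|=1$ on $|z|=r_1$. It also shows that, on $|z|=r_2$, each factor is smallest at the point nearest $\lambda_i$. Hence
$$|b(z)|^{-1/n}\le\frac{\rho r_2-r_1^2}{r_1(\rho-r_2)},\qquad|z|=r_2. \tag{8}$$

(1) Take $r_1=1$ and $r_2=1+\gamma/(2n)$. The right side of (8) is at most $1+2/(3n)$, so $|b|\ge1/2$ on $|z|=r_2$. For $w\in\mathbb R^n$, the vectors $f_j=(A^{-j-1}B)^\top w$ are the Taylor coefficients of $-G^\top w$. The mean square of $bG^\top w$ on circles does not increase with the radius, so $\sum|f_j|^2r_2^{2j}\le4\sum|f_j|^2$. By (3) and Cauchy–Schwarz, a recoverable $x$ satisfies
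$$(w^\top x)^2\le m\Big(\sum|f_j|\Big)^2\le\frac{4m}{1-r_2^{-2}}\sum|f_j|^2 .$$
As the horizon grows, the minimum energy needed to steer $x$ to zero tends to $\max_{w\neq0}(w^\top x)^2/\sum|f_j|^2$. This is at most $4m/(1-r_2^{-2})<12mn/\gamma$.

(2) Take $r_1=\eta$ and $r_2=1$. The right side of (8) equals $\eta^{-1}(1+\frac{1-\eta^2}{\rho-1})$, which is at most $\eta^{-1/\gamma}$. Take an optimal $Q\in\mathcal Q_0$ and diagonalize its orthogonal matrix unitarily. This gives
$$Q=\sum_kG(z_k)u_ku_k^*G(z_k)^*,\qquad|z_k|=1,\qquad\Big(\sum_ku_ku_k^*\Big)_{jj}\le1 .$$
Let $\pi_k$ be the Poisson measure of $z_k$ on $|z|=\eta$, and set
$$\Sigma=\operatorname{Re}\sum_k\int\begin{bmatrix}u_k\\G(z)u_k\end{bmatrix}\begin{bmatrix}u_k\\G(z)u_k\end{bmatrix}^*d\pi_k(z).$$
The input powers are unchanged, and $\Sigma_+=\eta^2\Sigma_{xx}$. Jensen's inequality applied to $b(z_k)G(z_k)u_k=\int bGu_k\,d\pi_k$ gives $\Sigma_{xx}\succeq\eta^{2n/\gamma}Q$. Factoring $\Sigma$ and using $\beta^*=\alpha^*$ proves the claim. ∎

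## 4. Data-driven certification: limits and strategies

### 4.1 A lower bound for every method

A change of state coordinates can flatten the basin while barely changing the data, because some direction is always poorly excited.

**Theorem 2.** *Let $0<\alpha<\alpha^*$ and $0<\delta<1/4$. Every $(\alpha,\delta)$-test that succeeds on $(A,B)$ satisfies*
$$T+\tau\ \ge\ \frac{\sigma^2\log\frac1{4\delta}}{\min\{\beta^*,\ n(\sqrt{\alpha^*}-\sqrt\alpha)^2\}}\ \ge\ \frac{\sigma^2}{\alpha^*}\log\frac1{4\delta}.$$

*Proof.* Let $x(t)$ be the response of $(A,B)$ to the applied input. For invertible $S$, the response of $(SAS^{-1},SB)$ to the same input is $Sx(t)$.

Let $\chi_t$ indicate that $x(t)$ is recoverable. It depends only on earlier inputs, and once it is zero it stays zero. Set
$$R=\frac1{T+\tau}\,\mathbb E\sum_{t=0}^T\chi_t\,x(t)x(t)^\top ,$$
with expectation under $(A,B)$. Apply Theorem 1(2) at the last recoverable time. Since $\mathcal Q_0$ is convex and compact, $R$ is dominated by one of its elements.

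Under both plants, stop the record just before the first reading with $\chi_t=0$. By the chain rule, the Kullback–Leibler divergence between the stopped laws $P$ and $P'$ is
$$\mathrm{KL}=\frac{T+\tau}{\sigma^2}\operatorname{tr}\big((S-I)R(S-I)^\top\big).$$
The event $\mathcal F=\{\chi_T=1\text{ and the test accepts}\}$ is determined by the stopped record. If $\alpha^*(SAS^{-1},SB)<\alpha$, then $P(\mathcal F^c)\le\delta$ and $P'(\mathcal F)\le\delta$. The Bretagnolle–Huber inequality $P(\mathcal F^c)+P'(\mathcal F)\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6) then gives
$$(T+\tau)\operatorname{tr}\big((S-I)R(S-I)^\top\big)\ge\sigma^2\log\tfrac1{4\delta}. \tag{9}$$

First take $S=I-\theta ww^\top$, where $|w|=1$, $\ell w\ne0$ and $0<\theta<1$. The vector $S^{-1}\sqrt\alpha\,w=\sqrt\alpha\,w/(1-\theta)$ violates (7) for $\theta$ near one. So the transformed plant has value below $\alpha$, and (9) applies, with trace at most $w^\top Rw$. Letting $w$ approach a bottom eigenvector of $R$ gives the bound with $\beta^*$.

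For the other bound, let $\theta_0=\sqrt n(1-\sqrt{\alpha/\alpha^*})$. If $\theta_0\ge1$, the minimum in the statement is $\beta^*$ and we are done. Otherwise, separate the convex set $\mathcal Q$ from $\{Q:Q\succ\alpha^*I\}$. This gives $W\succeq0$ with $\operatorname{tr}W=1$ and $\operatorname{tr}(WQ)\le\alpha^*$ on $\mathcal Q$.

Take $S=I-\theta W^{1/2}$ with $\theta_0<\theta<1$. The transformed plant has $S\mathcal QS$ in place of $\mathcal Q$, and
$$\lambda_{\min}(SQS)\operatorname{tr}(S^{-1}WS^{-1})\le\operatorname{tr}(WQ)\le\alpha^* .$$
If $w_i$ are the eigenvalues of $W$, Jensen's inequality gives
$$\operatorname{tr}(S^{-1}WS^{-1})=\sum_i\frac{w_i}{(1-\theta\sqrt{w_i})^2}\ge\Big(1-\theta\sum_iw_i^{3/2}\Big)^{-2}\ge(1-\theta/\sqrt n)^{-2}.$$
The transformed value is therefore below $\alpha$. The trace in (9) is $\theta^2\operatorname{tr}(WR)\le\theta^2\alpha^*$. Let $\theta\downarrow\theta_0$. ∎

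For the first alternative plant, no controller recovers the whole ball. The bound with $\beta^*$ thus also applies to nonlinear controllers and nonquadratic certificates.

Theorem 2 also covers the reachable-set and $\ell_2$-gain designs of Porcari et al. (2023) on the same datasets. At disturbance level $s$, their LMIs contain the basin LMI and the condition $Q\succ I$ as principal blocks. They therefore certify $\alpha^*\ge s^2$.

### 4.2 A matching test

The test correlates the data with fixed instruments, in the spirit of Anderson and Rubin (1949). It needs no model and no bound on $A$ or $B$.

Before the experiment, choose an orthogonal $O$, a number $\kappa\in(0,1]$, and vectors $\varphi(0),\dots,\varphi(T-1)\in\mathbb R^p$. Put $\varphi(-1)=\varphi(T)=0$ and
$$\zeta(t)=\frac{(1-\kappa)\varphi(t)-O\varphi(t-1)}\kappa,\qquad \nu=\frac\sigma{\sqrt2}\Big(\sqrt n+\sqrt p+\sqrt{2\log(2/\delta)}\Big).$$
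Let $\Phi,\Xi,X,V,\bar Y$ have columns $\varphi(t),\zeta(t),x(t),v(t)$ and $\bar y(t)=\frac12(y(t)+\tilde y(t))$ for $0\le t\le T$, with $v(T)=0$. Set $\mu=s_{\min}(\bar Y\Phi^\top)-\nu\|\Phi\|$, and accept if
$$\mu>\|\bar Y\Xi^\top\|+\nu\|\Xi\|\qquad\text{and}\qquad\mu\ge\sqrt\alpha\,\max_j|(V\Phi^\top)_j|. \tag{10}$$

**Theorem 3.** *Under any input policy, including feedback from the noisy readings, (10) is an $(\alpha,\delta)$-test. If $0<\alpha<\beta^*$, there are instruments and a predetermined input, depending on $(A,B,\alpha)$, for which it succeeds whenever*
$$T\ge\max\Big\{T_1,\ \frac{80\,\nu^2}{(\sqrt{\beta^*}-\sqrt\alpha)^2}\Big\}.$$
*Here $T_1=T_1(A,B,\alpha)$ does not depend on $\sigma$ or $\delta$.*

*Proof.* The instruments are deterministic. By (1), for any plant and policy, with probability at least $1-\delta$,
$$\|(\bar Y-X)\Phi^\top\|\le\nu\|\Phi\|,\qquad\|(\bar Y-X)\Xi^\top\|\le\nu\|\Xi\|. \tag{11}$$
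Shifting the summation index gives
$$(AX\Phi^\top+BV\Phi^\top)O^\top=\sum_{t=0}^Tx(t)(O\varphi(t-1))^\top=(1-\kappa)X\Phi^\top-\kappa X\Xi^\top .$$
Under (10) and (11), $s_{\min}(X\Phi^\top)\ge\mu>\|X\Xi^\top\|$. Hence, for all $w\ne0$,
$$|w^\top(AX\Phi^\top+BV\Phi^\top)|<|w^\top X\Phi^\top| .$$
Lemma 1, applied to $(\sqrt\alpha/\mu)(X\Phi^\top,V\Phi^\top)$, shows that the plant has value at least $\alpha$. This proves validity.

For success, take an optimal pair for $\beta^*$, its matrix $O$, and the input used in (6). Its trajectory is bounded, so all its states are recoverable. Choose $h=\sqrt{2/\pi}\sin$, $\varphi=\psi_{h_L}$ and $\kappa=\pi/L$, with $L\ge4$. For $0<t<T$ we have $\zeta(t)=\psi_f(t)$, where
$$f(k)=\kappa^{-1}(h_L(k)-h_L(k-1))-h_L(k).$$
Since $h(0)=h(\pi)=0$, we have $\|f-(h'-h)_L\|_2\to0$ as $L\to\infty$. The two end columns of $\Xi$ are $o(\sqrt T)$ and do not affect time averages. Direct integration gives
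$$\langle g,h\rangle=1/\sqrt2,\quad\langle g,h'-h\rangle=0,\quad\langle h,h\rangle=1,\quad\langle h'-h,h'-h\rangle=2 .$$
Letting $T\to\infty$ and then $L\to\infty$, Lemma 2 and (6) yield
$$\frac{X\Phi^\top}T\to\frac M{\sqrt\pi},\quad\frac{V\Phi^\top}T\to\frac U{\sqrt\pi},\quad\frac{X\Xi^\top}T\to0,\quad\frac{\|\Phi\|^2}T\to1,\quad\frac{\|\Xi\|^2}T\to2 .$$

Put $\Delta=\sqrt{\beta^*}-\sqrt\alpha$ and $s=\nu/\sqrt T\le\Delta/\sqrt{80}$. On the event (11), the following bounds hold up to errors that vanish in this limit, uniformly in such $s$. First, $\mu/T\ge\sqrt{\beta^*/\pi}-2s$. Second, the right sides of (10), divided by $T$, are at most $2\sqrt2\,s$ and $\sqrt{\alpha/\pi}$.

Since $(2+2\sqrt2)s\le0.54\Delta$ and $\Delta/\sqrt\pi\ge0.56\Delta$, both inequalities in (10) have margin at least $0.02\Delta$. Choose $L$, and then $T_1$, so that the errors are below this margin. ∎

Theorems 2 and 3 together give the announced law.

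**Corollary.** *For $0<\alpha\le\beta^*/4$,*
$$1\le\liminf_{\delta\to0}\frac{\beta^*\,T^*(\alpha,\delta)}{\sigma^2\log(1/\delta)}\le\limsup_{\delta\to0}\frac{\beta^*\,T^*(\alpha,\delta)}{\sigma^2\log(1/\delta)}\le320 .$$
*For antistable plants, $\beta^*=\alpha^*$.*

If the plant can be reset, no long open-loop run is needed. Averaging $N$ replays of the experiment of length $T_1$ replaces $\sigma^2$ by $\sigma^2/N$. Theorem 3 then requires the same total length $NT_1$, up to rounding.

### 4.3 A nearly optimal gain in closed form

Theorem 3 establishes that a certificate exists. We can also compute one, at a polynomial extra cost in the noise-dependent term. Suppose a bound $\|A\|\le a$ is known, fix $\eta\in(0,1)$, and define
$$\hat M=\bar Y\Phi^\top,\qquad\hat M'=\sum_{t<T}\bar y(t+1)\varphi(t)^\top,\qquad\hat U=V\Phi^\top .$$
The design returns
$$K=\hat U\hat M^\dagger,\qquad Q=\hat M\hat M^\top/\max_j|\hat U_j|^2$$
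provided that $\hat U\ne0$ and
$$\|\hat M'-\eta\hat MO\|+(1+a)\nu\|\Phi\|<(1-\eta)s_{\min}(\hat M). \tag{12}$$
Otherwise it abstains.

**Theorem 4.** *On every plant with $\|A\|\le a$, under any input policy, the design returns an invalid certificate with probability at most $\delta$.*

*Let the plant also be antistable, with $\gamma$ as in Lemma 3, and let $0<\varepsilon<1$. There are a predetermined input with bounded trajectory and choices of $\varphi,O,\eta$, all depending on $(A,B,\varepsilon)$, with the following property. If*
$$T\ge\max\Big\{T_2(A,B,\varepsilon),\ \frac{900\,n^2a^2\nu^2}{\varepsilon^2\gamma^2\alpha^*}\Big\},$$
*then with probability at least $1-\delta$ the design returns a certificate with $\lambda_{\min}(Q)\ge(1-\varepsilon)^2\alpha^*$.*

*Proof.* By (1), with probability at least $1-\delta$ the noise terms of $\hat M$ and $\hat M'$ both have norm at most $\nu\|\Phi\|$. On this event,
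$$\|A\hat M+B\hat U-\hat M'\|\le(1+a)\nu\|\Phi\| .$$
Then (12) gives $|w^\top(A\hat M+B\hat U)|<|w^\top\hat M|$ for all $w\ne0$, and Lemma 1 proves validity.

Take $\eta=1-\varepsilon\gamma/(3n)$ and the pair of Lemma 3(2). With $r=\sqrt{\alpha^*}$, Bernoulli's inequality gives $s_{\min}(M)\ge(1-\varepsilon/3)r$. Use Lemma 2 with the sequence $g(k)=\sqrt{1-\eta^2}\,\eta^k$, $k\ge0$, and put $\varphi=\psi_g$. Then $c_g(k)=\eta^{|k|}$.

Iterating $M_+=\eta MO$ gives $M=-\sum_{j\ge0}A^{-j-1}BU(\eta O)^j$. In particular $U\ne0$. With $c=\sqrt{2/\pi}$, equations (3) and (5) give
$$\overline{x(t+i)\varphi(t)^\top}=cM(\eta O)^i\quad(i=0,1),\qquad\overline{v\varphi^\top}=cU .$$

The hypothesis on $T$ says that $s=\nu/\sqrt T\le(1-\eta)r/(10a)$. Since $a>1$, we have $s\le\varepsilon r/30$. On the event above, up to errors that vanish as $T\to\infty$ uniformly in such $s$:

- the left side of (12), divided by $T$, is at most $(3+a)s\le0.4(1-\eta)r$;
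- $s_{\min}(\hat M)/T\ge c(1-\varepsilon/3)r-s\ge0.49r$;
- $\max_j|\hat U_j|/T\le c$.

Thus (12) holds for large $T$. Moreover, $\lambda_{\min}(Q)^{1/2}\ge(1-\varepsilon/2)r-o(1)$, which exceeds $(1-\varepsilon)r$ for large $T$. ∎

## 5. Examples

*The benchmark.* Porcari et al. (2023) use
$$A=I+0.01\begin{bmatrix}1&1&0\\1&1&1\\0&1&1\end{bmatrix},\qquad B=I .$$
One eigenvalue, $1.01-0.01\sqrt2$, is stable. The pair $M=rI$, $U=r(I-A)$ has $M_+=M$ and is admissible for $r^2=10^4/3$. Inequality (7) with $\ell=(1,\sqrt2,1)/2$ bounds the certified radius by $100/\sqrt2$. Hence
$$10^4/3\le\beta^*\le\alpha^*\le5000 .$$
By Theorem 1, a bounded experiment can have state variance above $2100$ in every direction. The reported signal-to-noise ratio of 14 dB at $\sigma=0.1$ corresponds to a variance near $0.25$.

*Few inputs.* Suppose $\|A^{-1}\|\le1/\rho<1$, and let $k=\lfloor(n-1)/m\rfloor$. Choose a unit vector orthogonal to the columns of $A^{-1}B,\dots,A^{-k}B$. Projecting (3) onto it gives
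$$\alpha^*\le m\|B\|^2\rho^{-2k}/(\rho-1)^2 .$$
By Theorem 2 and Lemma 3, every controllable plant of this kind requires
$$T\ge\frac{\sigma^2(\rho-1)^2\rho^{2k}}{m\|B\|^2}\log\frac1{4\delta}-\frac{12mn}\gamma .$$
For fixed $\sigma$, $\rho$, $m$ and $\|B\|$, this is exponential in $n$. The regime $\sigma^2\gg\alpha^*$ therefore arises even with accurate sensors.

## 6. Comparison with the repeated-experiment instrument

Let $V_0,X_0,Y_0,\tilde Y_0,E_0,\tilde E_0$ collect the signals at times $0,\dots,T-1$, and let subscript $1$ denote times $1,\dots,T$. Porcari et al. (2023) use the instrument $Z=[V_0;\tilde Y_0]$, which defines the estimate
$$[\hat B\ \hat A]=Y_1Z^\top\big([V_0;Y_0]Z^\top\big)^{-1}.$$
Their decision variable is related to $(KQ,Q)$ by the invertible matrix $[V_0;Y_0]Z^\top$. Their basin program is therefore exactly the model-based program for $(\hat A,\hat B)$. Zhao et al. (2024) note the analogous fact for LQR.

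Weak instruments are a classical difficulty (Staiger and Stock, 1997). The next result shows that here no predetermined recoverable experiment avoids it. Let $d^2=\frac1n\sum_i(|\lambda_i|-1)^2$ measure the distance of the spectrum from the unit circle.

**Theorem 5.** *Let the input be predetermined, with $V_0$ of full row rank and $x(T)$ recoverable.*

1. *There is an absolute constant $C$ such that $\|\hat A-A\|\ge d/800$ with probability at least $1/2$ whenever*
$$\max\{\tau,C(n+m)\}\le T\le n\sigma^4/(\beta^*)^2 .$$
2. *Fix the plant, and let $\sigma,T\to\infty$ with $T/\sigma^4\to0$. Then $\hat A$ converges in distribution to $N_1N_0^{-1}$, where $N_0,N_1$ are independent standard Gaussian $n\times n$ matrices. Consequently, with probability asymptotically bounded away from zero, the data-driven basin program at $\eta=1$ falsely certifies every ball.*

*Proof.* Let $\Pi$ be the orthogonal projector onto $\ker V_0$. The rows of $\tilde Y_0\Pi$ lie in the row space of $Z$, so
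$$\hat A\,Y_0\Pi\tilde Y_0^\top=Y_1\Pi\tilde Y_0^\top. \tag{13}$$

(1) We construct a combination of instruments that is nearly orthogonal to the true states. Put $F=X_0\Pi$, $r^2=2\sigma^2\sqrt{nT}$ and $H=FF^\top+r^2I$. Theorem 1(2) gives $\lambda_{\min}(FF^\top)\le2T\beta^*\le r^2$. Let $w$ be a corresponding unit eigenvector, so that $\frac12\le|r^2H^{-1}w|\le1$.

Let $\Pi'$ be the orthogonal projector onto $\ker V_0\cap\ker X_0$, which has dimension at least $T-n-m$. Note that $\|H^{-1}F\|\le1/(2r)$. By (1), if $C$ is large enough, then with probability at least $0.8$,
$$\|H^{-1}F\tilde E_0^\top\|\le\tfrac12,\qquad s_{\min}(\tilde E_0\Pi')\ge\tfrac12\sigma\sqrt T .$$
On this event, solve $(H+F\tilde E_0^\top)\xi=r^2w$. Then $\frac13\le|\xi|\le2$. The vector $z=\Pi\tilde Y_0^\top\xi$ satisfies
$$X_0z=r^2(w-\xi),\qquad|z|\ge|\Pi'\tilde E_0^\top\xi|\ge\sigma\sqrt T/6 .$$
Hence $|X_0z|\le36\sigma\sqrt n\,|z|$. Since $V_0z=0$, equation (13) gives
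$$(\hat A-A)(X_0z+E_0z)=(E_1-AE_0)z=\sum_{t=0}^T(z_{t-1}I-z_tA)e(t), \tag{14}$$
where $z_{-1}=z_T=0$.

Condition on $z$, which is independent of $e$. By Markov's inequality, $|E_0z|\le4\sigma\sqrt n|z|$ except with probability $1/16$. The right side of (14) is a centered Gaussian vector $q$. Schur's inequality for eigenvalues, followed by the triangle inequality, gives
$$\mathbb E|q|^2\ge\sigma^2\sum_{i,t}|z_{t-1}-\lambda_iz_t|^2\ge\sigma^2nd^2|z|^2 .$$
Diagonalizing its covariance shows that $\mathbb E\exp(-s|q|^2/\mathbb E|q|^2)\le(1+2s)^{-1/2}$. Markov's inequality with $s=200$ then gives $|q|\ge\sigma\sqrt n\,d|z|/20$ except with probability $0.09$. All these events hold together with probability above $1/2$, and (14) yields the claim.

(2) By the proof of Theorem 1(2), the states are bounded by a constant depending only on the plant. Therefore
$$Y_i\Pi\tilde Y_0^\top=E_i\Pi\tilde E_0^\top+O(T)+O_P(\sigma\sqrt T),\qquad i=0,1,$$
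and both remainders are negligible compared with $\sigma^2\sqrt T$.

Given $e$, the columns of $[E_0;E_1]\Pi\tilde E_0^\top/(\sigma^2\sqrt T)$ are independent centered Gaussian vectors. Their covariance $[E_0;E_1]\Pi[E_0;E_1]^\top/(\sigma^2T)$ tends to $I_{2n}$ in probability, because $I-\Pi$ has fixed rank $m$. With (13), this proves the convergence.

The limit is Schur stable with positive probability, and Schur stability is an open condition. When $\hat A$ is Schur stable, (2) holds for the estimated model with $K=0$ and arbitrarily large $Q$. The true plant has nonrecoverable states by (7). ∎

For a fixed antistable plant with a known norm bound, take the experiment of Theorem 4 and $\sigma^2\ll T\ll\sigma^4$. On that one dataset, the closed-form design returns a nearly optimal certificate with high probability. The repeated-experiment program returns a false one with nonvanishing probability. Theorem 2 shows that the order $\sigma^2$ cannot be improved.

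## 7. Conclusions

For controllable antistable plants, the value of the ellipsoidal basin program is also the best stationary excitation at unit input power. It determines the high-confidence sample complexity of certification from recoverable experiments up to an absolute constant. With fixed instruments, the dependence of the sample size on the noise improves from $\sigma^4$ to the optimal $\sigma^2$.

Some questions remain open. The upper bounds use inputs designed for the plant, and their initial lengths $T_1,T_2$ are not explicit. At fixed confidence, or for $\alpha$ close to $\alpha^*$, the bounds differ by dimension factors. For plants with stable modes, we give no upper bound at levels $\beta^*\le\alpha<\alpha^*$.
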